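\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\vol}{\operatorname{vol}}

\title{\bf Input-to-State Stability of Semilinear Heat Equations with Dirichlet Boundary Disturbances:\\
In Two and Three Dimensions No Domain Is Worse Than the Ball of Equal Mean Width}
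\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $x_t=\Delta x+f(x)$ with a Dirichlet boundary input on a smooth bounded domain in $\R^2$ or $\R^3$. The reaction term $f$ is locally Lipschitz, vanishes at zero and is otherwise arbitrary. We prove that if this system is input-to-state stable (ISS) in the sup-norm on a ball, then it is ISS \emph{with the same gain} on every such domain whose \emph{mean width} is not larger than that of the ball. In the plane this includes all domains whose perimeter is not larger. The gains valid for the whole class of domains are characterized exactly by a shooting problem for a scalar ordinary differential equation.

The proof rests on an isoperimetric inequality for subsolutions of $\Delta v+f(v)=0$ in dimensions two and three, which needs no sign, growth, monotonicity or concavity condition on $f$ and no convexity of the domain. We also show that the mean width cannot be replaced by the volume, even at the price of a constant factor.
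\end{abstract}

\section{Introduction}

Input-to-state stability (ISS) bounds the state of a system by a fading contribution of its initial value and a function of the size of the disturbance, called the gain \cite{Son08}. For partial differential equations (PDEs) the theory is now well developed, see \cite{KaK19,MiP20}. Disturbances in a Dirichlet boundary condition are a difficult case, especially if the equation is nonlinear and the domain is multidimensional.

Several methods are available for boundary disturbances. Linear equations have been treated by spectral expansions \cite{KaK16} and by admissibility theory \cite{JNP18}, and some semilinear ones in \cite{Sch20}. De Giorgi iteration \cite{ZhZ17} and generalized Lyapunov functionals \cite{ZhZ26} give ISS estimates for nonlinear equations. These are sufficient conditions, which rely on sign or growth restrictions on the nonlinearity.

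Mironchenko, Karafyllis and Krstic \cite{MKK18,MKK19} took a different route. They deduced from the comparison principle that constant disturbances are the worst ones, so that ISS has to be checked for constant inputs only. What remains after their reduction is a global stability problem for a family of nonlinear PDEs, which has to be solved anew for each domain. \emph{In this paper we show that for semilinear heat equations in two and three dimensions there is also a worst domain, and that it is the same for all reaction terms.} Together, the two reductions turn the question of ISS on a whole class of domains into a question about an ordinary differential equation (ODE).

For a linear reaction term such a result follows from the Faber--Krahn inequality: the ball is the least stable domain of a given volume. Schwarz symmetrization \cite{Tal76} extends the comparison with the ball of equal volume to semilinear equations under monotonicity assumptions on the nonlinearity, see \cite{Ban80,Kes06}. More general nonlinearities can be frozen and rearranged as a source term \cite{HaR17}, but then the problem on the ball depends on the unknown solution. We will see that a restriction of this kind is unavoidable, since the comparison at equal volume is false for a bistable cubic.

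The closest results to ours use the mean width. Bianchini and Salani \cite{BiS09} proved that the ball minimizes the interior Bernoulli constant among convex sets of a given mean width (see \cite{DjS26} for recent work on the volume version). Salani \cite{Sal15} introduced mean width rearrangements and compared solutions of elliptic equations on a convex domain with solutions on the ball of the same mean width. These results hold in all dimensions. They are based on Minkowski combinations of solutions and require a concavity structure of the equation. A general reaction term has no such structure. In fact, solutions on convex domains, even stable ones, may have nonconvex superlevel sets \cite{HNS16,Zha26}.

We proceed in three steps.

First, in Section~\ref{sec:elliptic} we prove that \emph{in dimensions two and three, for an arbitrary reaction term, the mean width of a set which carries a subsolution of a given height is at least twice a critical radius determined by the radial ODE}. We use two known tools, the support function of superlevel sets (see e.g.\ \cite{LoS07}) and the $P$-function $\frac12|\nabla v|^2+F(v)$, where $F'=f$ \cite{Spe81,Mod85}. We do not rearrange the subsolution. We regard each direction in space as a trajectory of a control system with two states, in which the level plays the role of time and the curvature of the level set is the control. These trajectories are coupled only by a bound on the average radius of curvature. The main new ingredient is an exponential verification function which shows that such a family of trajectories cannot do better than a single radial one.

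Next, in Section~\ref{sec:ISS} we combine this inequality with the reduction to constant inputs and with classical monotone convergence arguments \cite{Sat72}. This gives the main result: \emph{in dimensions two and three, sup-norm ISS with a given gain on all smooth domains of mean width at most $2R$, the same property on the ball of radius $R$, and an explicit condition on the radial ODE are equivalent.}

Finally, in Section~\ref{sec:bistable} we treat the bistable cubic equation. We obtain an explicit linear gain, and we show that \emph{ISS on a ball does not imply stability on domains of much smaller volume}.

We use the following notation. $\R_+:=[0,\infty)$, $B_R\subset\R^n$ is the open ball of radius $R$ centered at the origin, and $\av{\cdot}$ is the average over the unit sphere $\Sp$. A \emph{domain} is a bounded connected open set with smooth boundary. We write $\vol(G)$ for the Lebesgue measure of $G$, $\|\cdot\|_p$ for the norm of $L^p(G)$ and $x[t]:=x(t,\cdot)$. The class $\K$ consists of the continuous strictly increasing functions $\gamma:\R_+\to\R_+$ with $\gamma(0)=0$. The class $\KL$ consists of the continuous functions $\beta:\R_+^2\to\R_+$ such that $\beta(\cdot,t)\in\K$ for $t\ge0$ and $\beta(r,\cdot)$ decreases strictly to zero for $r>0$. Throughout,
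\[
m:=n-1 .
\]

\section{Parabolic control systems and radial profiles}
\label{sec:framework}

Let $G\subset\R^n$, $n\ge2$, be a domain and let $f:\R\to\R$ be locally Lipschitz. Put $F(s):=\int_0^sf(\tau)\,d\tau$. We study the system
\begin{equation}\label{eq:sys}
\begin{aligned}
x_t(t,z)&=\Delta x(t,z)+f(x(t,z)), && t>0,\ z\in G,\\
x(t,z)&=u(t,z), && t\ge0,\ z\in\partial G,\\
x(0,z)&=x_0(z), && z\in\overline G .
\end{aligned}
\end{equation}
The space of inputs $\Uc$ consists of the bounded continuous functions on $\R_+\times\partial G$, with the sup-norm $\|\cdot\|_\Uc$. A pair $(x_0,u)\in C^0(\overline G)\times\Uc$ is \emph{admissible} if $u(0,\cdot)=x_0$ on $\partial G$. By a \emph{constant input} we mean one that is constant in time and in space.

\begin{definition}\label{def:ISS}
Let $\gamma\in\K$. System \eqref{eq:sys} is \emph{ISS on $G$ with gain $\gamma$} if there is $\beta\in\KL$ such that for every admissible pair the solution exists for all $t\ge0$ and
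\begin{equation}\label{eq:ISS}
\|x[t]\|_\infty\le\beta(\|x_0\|_\infty,t)+\gamma(\|u\|_\Uc),\qquad t\ge0 .
\end{equation}
If this is required only for constant $u$, we speak of \emph{ISS w.r.t.\ constant inputs}.
\end{definition}

We call $v\in C^0(\overline G)\cap C^2(G)$ a \emph{subsolution} if $\Delta v+f(v)\ge0$ in $G$, a \emph{supersolution} if the opposite inequality holds, and a \emph{steady state} if equality holds. We use three standard facts, see \cite{Fri83,QuS19,Sat72}.
\begin{itemize}
\item[(P1)] Every admissible pair has a unique maximal solution $x\in C^0([0,T)\times\overline G)\cap C^{1,2}((0,T)\times G)$. If it is bounded, then $T=\infty$.
\item[(P2)] The parabolic comparison principle holds. In particular, solutions with ordered data are ordered. A solution stays above a subsolution (below a supersolution) if its initial and boundary values lie above (below) it. Here one may also use subsolutions of class $C^{1,1}(\overline G)$ which satisfy the inequality almost everywhere.
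\item[(P3)] If a bounded solution is monotone in $t$ and $u=k\in\R$ for $t\ge1$, then it converges uniformly to a steady state with boundary value $k$.
\end{itemize}

Next we introduce the quantity by which we measure domains.

\begin{definition}
The \emph{mean width} of a nonempty bounded set $G\subset\R^n$ is $w(G):=2\av{h_G}$, where $h_G(\theta):=\sup_{z\in G}\theta\cdot z$.
\end{definition}

\begin{remark}\label{rem:width}
The mean width is nonnegative and monotone under inclusion, and $w(B_R)=2R$. In the plane $\pi w(G)$ is the perimeter of the convex hull of $G$, so for a domain it is at most the length of $\partial G$. A box in $\R^3$ with sides $l_1,l_2,l_3$ has mean width $(l_1+l_2+l_3)/2$. See \cite{Sch14}.
\end{remark}

Our stability test uses the radial ODE, started at rest from an arbitrary radius $r_0>0$:
\begin{equation}\label{eq:ODE}
W''(r)+\frac mr\,W'(r)+f(W(r))=0,\qquad W(r_0)=M,\quad W'(r_0)=0 .
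\end{equation}

\begin{definition}\label{def:profile}
Let $k<M$. A \emph{$(k,M)$-profile with outer radius $R$} is a solution $W\in C^2([r_0,R])$ of \eqref{eq:ODE}, for some $r_0\in(0,R)$, such that $W'<0$ on $(r_0,R)$ and $W(R)=k$. The \emph{critical radius} $\Rc_f(k,M)$ is the infimum of the outer radii of all $(k,M)$-profiles, with $\inf\emptyset:=\infty$.
\end{definition}

If a profile exists, then $f(M)>0$. Indeed, $f(M)=-W''(r_0)\ge0$, and $f(M)=0$ would force $W\equiv M$. Profiles generate subsolutions on balls.

\begin{lemma}\label{lem:ball}
Let $R>0$, $\Rc_f(k,M)\le R$ and $\eps>0$. Then there is a radial subsolution $v\in C^{1,1}(\overline{B_R})$ with $k\le v\le M=v(0)$ whose boundary value lies in $[k,k+\eps]$.
\end{lemma}

\begin{proof}
Along a profile $\frac12W'^2+F(W)$ is nonincreasing. Hence $|W'|\le C$, where $C$ depends only on $f,k,M$. Choose a profile whose outer radius $R'$ satisfies $C(R'-R)\le\eps$, and extend it by $M$ to the left of $r_0$. Put $d:=\max\{R-R',0\}$ and $v(z):=W(|z|-d)$. For $|z|<r_0+d$ we have $\Delta v+f(v)=f(M)>0$, and for $|z|>r_0+d$
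\[
\Delta v+f(v)=\Big(\frac m{|z|}-\frac m{|z|-d}\Big)W'(|z|-d)\ge0 .
\]
The boundary value is $W(\min\{R,R'\})\in[k,k+\eps]$.
\end{proof}

\section{An isoperimetric inequality for subsolutions}
\label{sec:elliptic}

In this section we prove the following counterpart of Lemma~\ref{lem:ball}.

\begin{theorem}\label{thm:width}
Let $n\in\{2,3\}$, let $G\subset\R^n$ be a bounded open set and let $f$ be locally Lipschitz. Assume that $v\in C^0(\overline G)\cap C^2(G)$ satisfies
\[
\Delta v+f(v)\ge0\ \text{ in }G,\qquad v\le k\ \text{ on }\partial G,\qquad M:=\max_{\overline G}v>k .
\]
Then $w(G)\ge2\,\Rc_f(k,M)$.
\end{theorem}

We need three lemmas. Lemma~\ref{lem:contact} extracts from $v$ one trajectory for each direction. Lemma~\ref{lem:shoot} provides the radial trajectories with which these will be compared. Lemma~\ref{lem:ineq} is the elementary inequality behind the comparison, and it is the only place where $n\le3$ is used.

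Let $v$ be as in the theorem. For $s\in(k,M]$ the set $K_s:=\{z\in\overline G:v(z)\ge s\}$ is a nonempty compact subset of $G$. Its support function
\[
h(\zeta,s):=\max_{z\in K_s}\zeta\cdot z,\qquad \zeta\in\R^n,
\]
is convex and positively homogeneous in $\zeta$, nonincreasing in $s$, and jointly upper semicontinuous. For $\theta\in\Sp$ choose a \emph{contact point} $z(\theta,s)\in K_s$ with $\theta\cdot z(\theta,s)=h(\theta,s)$. The set of all such triples $(\theta,s,z)$ is Borel and has nonempty compact sections, so the choice can be made Borel measurable \cite[Theorem 18.18]{Kec95}.

If $y\in G$ and $v(y)>s$, then $y$ is an interior point of $K_s$. Therefore, for $y\in G$,
\begin{equation}\label{eq:half}
\theta\cdot y\ge h(\theta,s)\quad\Longrightarrow\quad v(y)\le s .
\end{equation}
Thus $z=z(\theta,s)$ maximizes $v$ on a half-space. It follows that
\[
v(z)=s,\qquad \nabla v(z)=-g\,\theta\ \text{ with }\ g=g(\theta,s)\ge0,\qquad D^2v(z)\le0\ \text{ on }\theta^\perp .
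\]
Let $N(\theta,s)\ge0$ be the trace of $-D^2v(z)$ on $\theta^\perp$. Define
\[
\Ec(\theta,s):=\tfrac12g(\theta,s)^2+F(s),\qquad
\rho(\theta,s):=\begin{cases} mg/N\in(0,\infty], & g>0,\\ 0, & g=0.\end{cases}
\]
If $g>0$, then $1/\rho$ is the average of the principal curvatures of the level set at the contact point. Note that $g(\theta,M)=0$.

\begin{lemma}\label{lem:contact}
The following holds.
\begin{itemize}
\item[(i)] For every $\theta\in\Sp$ the function $\Ec(\theta,\cdot)$ is bounded and nondecreasing on $(k,M]$, and for a.e.\ $s$
\begin{equation}\label{eq:traj}
g>0,\qquad \partial_sh=-\frac1g,\qquad \partial_s\Ec\ge\frac{mg}\rho .
\end{equation}
\item[(ii)] For every $s\in(k,M]$ we have $\av{\rho(\cdot,s)}\le\av{h(\cdot,s)}\le w(G)/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $\theta$ and omit it from the notation. Let $k'\in(k,M)$. Choose $\vartheta\in C_c^\infty(G)$ with $0\le\vartheta\le1$ and $\vartheta=1$ near $K_{k'}$, and put $\tilde v:=k+\vartheta\,(v-k)\in C^2(\R^n)$. For $s\ge k'$ we have $\{\tilde v\ge s\}=K_s$, and \eqref{eq:half} holds for $\tilde v$ and all $y\in\R^n$. Let $L>0$ be a bound for the operator norm of $D^2\tilde v$.

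We claim that $g^2+2Ls$ is nondecreasing on $[k',M]$. Let $k'\le s_1<s_2\le M$, $z_i:=z(s_i)$, $g_i:=g(s_i)$ and $d:=h(s_1)-h(s_2)$. By \eqref{eq:half}, $d>0$. Using \eqref{eq:half} and Taylor's formula we get
\begin{align}
s_2&\ge\tilde v(z_1-\tau\theta)\ge s_1+g_1\tau-\tfrac12L\tau^2,\qquad 0\le\tau\le d,\label{eq:T1}\\
s_1&\ge\tilde v(z_2+d\theta)\ge s_2-g_2d-\tfrac12Ld^2 .\label{eq:T2}
\end{align}
The sum of \eqref{eq:T1} for $\tau=d$ and \eqref{eq:T2} gives $g_1-g_2\le Ld$. If $g_1\le g_2$, there is nothing to prove. Otherwise we may take $\tau=(g_1-g_2)/L$ in \eqref{eq:T1}, which gives $2L(s_2-s_1)\ge g_1^2-g_2^2$. This proves the claim.

Hence $h$ and $g^2$ are differentiable at a.e.\ $s\in(k',M)$. Fix such an $s$ and let $z:=z(s)$ and $s_\tau:=v(z-\tau\theta)$. By the definition of $h$,
\begin{equation}\label{eq:touch}
h(s_\tau)\ge h(s)-\tau
\end{equation}
for small $|\tau|$, with equality at $\tau=0$. Differentiation at $\tau=0$ gives $g\,h'(s)=-1$. This proves the first two relations in \eqref{eq:traj} and shows that $g$ is differentiable at $s$.

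With $v_{\theta\theta}:=\theta\cdot D^2v(z)\theta$ we have $s_\tau=s+g\tau+\frac12v_{\theta\theta}\tau^2+o(\tau^2)$. Since $h$ is nonincreasing and $h'=-1/g$ a.e., \eqref{eq:touch} yields for small $\tau>0$
\[
\tau\ge\int_s^{s_\tau}\frac{d\tilde s}{g(\tilde s)}
=\frac{s_\tau-s}g-\frac{g'}{2g^2}(s_\tau-s)^2+o(\tau^2)
=\tau+\frac{v_{\theta\theta}-gg'}{2g}\,\tau^2+o(\tau^2).
\]
So $gg'\ge v_{\theta\theta}$, and
\[
\Ec'=gg'+f(s)\ge v_{\theta\theta}-\Delta v(z)=N=mg/\rho\ge0 .
\]
On $[k',M]$ the function $\Ec$ is the sum of a nondecreasing function and a $C^1$ function, so its increments are not smaller than the integrals of $\Ec'$. As $k'$ is arbitrary, $\Ec$ is nondecreasing on $(k,M]$. In particular $F(s)\le\Ec(s)\le\Ec(M)=F(M)$.

(ii) Now fix $s$ and omit it from the notation. For orthonormal vectors $\theta,\eta$ and $\eps>0$ put
\[
Q_\eps(\theta,\eta):=\eps^{-2}\big(h(\theta+\eps\eta)+h(\theta-\eps\eta)-2h(\theta)\big).
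\]
By convexity $Q_\eps\ge0$. Under the rotation invariant probability measure on orthonormal pairs, $(\theta\pm\eps\eta)/\sqrt{1+\eps^2}$ is uniformly distributed on $\Sp$. Hence the mean of $Q_\eps$ is $2\eps^{-2}(\sqrt{1+\eps^2}-1)\av h$, which tends to $\av h$ as $\eps\to0$.

Let $g=g(\theta)>0$, $z=z(\theta)$ and $\kappa:=-\eta\cdot D^2v(z)\eta/g\ge0$. For $\kappa'>\kappa$ the point $y_\tau:=z+\tau\eta-\frac12\kappa'\tau^2\theta$ satisfies $v(y_\tau)=s+\frac12g(\kappa'-\kappa)\tau^2+o(\tau^2)$. So $y_\tau\in K_s$ for small $|\tau|$. Taking $\tau=\pm\eps/\kappa'$ we obtain, for small $\eps$,
\[
h(\theta\pm\eps\eta)\ge h(\theta)\pm\eps\,\eta\cdot z+\frac{\eps^2}{2\kappa'} .
\]
Therefore $\liminf_{\eps\to0}Q_\eps(\theta,\eta)\ge1/\kappa$. For fixed $\theta$ the mean of $\kappa$ over $\eta$ is $1/\rho(\theta)$. By Jensen's inequality the mean of $\liminf Q_\eps$ over $\eta$ is at least $\rho(\theta)$. The latter is trivially true also if $g(\theta)=0$. Fatou's lemma now gives $\av\rho\le\av h$. Finally, $\av h=w(K_s)/2\le w(G)/2$.
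\end{proof}

A decreasing radial steady state can be described by its radius $r$ and its slope $\sigma$ as functions of the level $s$. We add two adjoint variables $p,q$, as in Pontryagin's principle for minimizing the outer radius, and shoot inwards from the boundary:
\begin{equation}\label{eq:ref}
\begin{gathered}
r'=-\frac1\sigma,\qquad \sigma\sigma'=-f(s)+\frac{m\sigma}r,\qquad
p'=\frac q{\sigma^3}-\frac{mp}{\sigma r},\qquad q'=-\frac{mp\sigma}{r^2},\\
r(k)=R,\qquad\sigma(k)=\alpha,\qquad p(k)=0,\qquad q(k)=1 .
\end{gathered}
\end{equation}
For fixed $R>0$ let $S$ be the set of all $\alpha>0$ for which the solution exists on $[k,M]$ and satisfies $r,\sigma,q>0$ there. Since $(pr^{-m})'=qr^{-m}\sigma^{-3}$, for $\alpha\in S$ we have
\begin{equation}\label{eq:p}
p(s)=r(s)^m\int_k^s\frac{q}{r^m\sigma^3}\,d\tilde s\ge0,\qquad q'\le0,\qquad q\le1,\qquad r\le R .
\end{equation}

\begin{lemma}\label{lem:shoot}
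If $0<R<\Rc_f(k,M)$, then $S\neq\emptyset$ and $\inf_{\alpha\in S}q(M)r(M)=0$.
\end{lemma}

\begin{proof}
By continuous dependence, $S$ is open. In the variables $y:=1/\sigma$ and $\tilde p:=p\sigma$ the system becomes
\[
r'=-y,\qquad y'=fy^3-my^2/r,\qquad \tilde p'=(q-f\tilde p)y^2,\qquad q'=-m\tilde p/r^2 .
\]
It has the constant solution $(R,0,0,1)$, and the set $\{y=0\}$ is invariant. Hence $S$ contains all large $\alpha$.

Suppose that $q(M)r(M)\ge c>0$ for all $\alpha\in S$. Since $r$ and $q$ are nonincreasing, \eqref{eq:p} gives $r\ge c$ and $q\ge c/R$ on $[k,M]$. Take $\alpha_j\in S$ with $\alpha_j\to\alpha_*:=\inf S$. The corresponding solutions satisfy $|(\sigma_j^2)'|\le2|f|+2m\sigma_j/c$. By Gronwall's lemma the functions $\sigma_j^2$ are uniformly bounded and uniformly Lipschitz. After passing to a subsequence, $\sigma_j\to\sigma_*\ge0$ uniformly on $[k,M]$, and $\sigma_*^2$ is Lipschitz.

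We show that $\sigma_*>0$ on $[k,M)$. Fix $s_1\in(k,M)$ and let $I_j:=\int_k^{s_1}\sigma_j^{-3}\,ds$. By \eqref{eq:p}, $p_j\ge(c/R)^{m+1}I_j$ on $[s_1,M]$. As $\int_k^M\sigma_j^{-1}ds\le R$, the Cauchy--Schwarz inequality gives $\int_{s_1}^M\sigma_j\,ds\ge(M-s_1)^2/R$. Thus
\[
1\ge q_j(s_1)-q_j(M)=\int_{s_1}^M\frac{mp_j\sigma_j}{r_j^2}\,ds\ge\frac{m(M-s_1)^2}{R^3}\Big(\frac cR\Big)^{m+1}I_j .
\]
By Fatou's lemma $\sigma_*^{-3}$ is integrable on $[k,s_1]$. A zero $s_0\in[k,s_1)$ of the Lipschitz function $\sigma_*^2$ would give $\sigma_*^{-3}\ge c'|s-s_0|^{-3/2}$ with $c'>0$, which is not integrable. So there is no such zero. In particular $\alpha_*>0$.

On each compact interval $[k,s_1]$ on which $\sigma_*>0$, the solutions stay in a compact subset of $\{r>0,\sigma>0\}$ by \eqref{eq:p}. Hence they converge there to the solution of \eqref{eq:ref} with $\alpha=\alpha_*$, which satisfies $r\ge c$ and $q\ge c/R$. If $\sigma_*(M)>0$, then $\alpha_*\in S$, which is impossible because $S$ is open.

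So $\sigma_*(M)=0$, and on $[k,M)$ the limit radius decreases from $R$ to some $r_0\ge c$. Its inverse function $W$ satisfies $W'=-\sigma_*(W)$ and $W''=(\sigma_*\sigma_*')(W)=-f(W)-mW'/r$. It extends to a $(k,M)$-profile on $[r_0,R]$. This contradicts $R<\Rc_f(k,M)$.
\end{proof}

\begin{lemma}\label{lem:ineq}
Let $m\in\{1,2\}$, $a>0$ and $\mu\ge0$. Put $b:=(a^2-1)/2$ and $\xi:=\mu b$. Then
\[
\Dc:=(1+m\mu)(\xi-1)+(1-m\mu)b-m\mu+2m\mu\sqrt a\,e^{-\xi/2}+\frac{e^{-\xi}}a\ \ge\ 0 .
\]
\end{lemma}

\begin{proof}
Let $\psi(y):=e^y-1-y\ge0$, $\ell:=\ln a$ and $\chi:=b-\ell=\frac12\psi(2\ell)\ge0$. Expressing both exponentials through $\psi$ gives
\begin{equation}\label{eq:D}
\Dc=\psi(-\xi-\ell)+\chi+m\mu\Big(2\psi\big(\tfrac{\ell-\xi}2\big)-\chi\Big).
\end{equation}
This is affine in $m$ and nonnegative for $m=0$. So it suffices to treat $m=2$, where
\[
\Dc=\Dc_0+4\mu\,\psi\big(\tfrac{\ell-\xi}2\big)\ge\Dc_0,\qquad \Dc_0:=\psi(-\xi-\ell)+(1-2\mu)\chi .
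\]

\emph{Case 1: $a\le1$.} Here $\ell,b,\xi\le0$, and
\[
\psi(|\ell|+|\xi|)=\psi(|\ell|)+(e^{|\ell|}-1)|\xi|+e^{|\ell|}\psi(|\xi|)\ge\mu\Big(\frac1a-1\Big)|b|+\frac{\mu^2b^2}{2a}.
\]
Moreover,
\[
\Big(\frac1a-1\Big)|b|=\sinh|\ell|-|b|\ge\chi,\qquad \frac{b^2}a=\frac{1+a}2\Big(\frac1a-1\Big)|b|\ge\frac\chi2 .
\]
Hence $\Dc_0\ge(\mu+\mu^2/4+1-2\mu)\chi=(1-\mu/2)^2\chi\ge0$.

For $a>1$ we fix $\mu$ and regard $\Dc$ and $\Dc_0$ as functions of $b>0$. Both vanish at $b=0$. With $y:=a^{-2}\in(0,1)$ we have $d\ell/db=y$ and $yb=(1-y)/2$, and
\[
\frac{d\Dc_0}{db}=(1-e^{-\xi-\ell})(\mu+y)+(1-2\mu)(1-y),\qquad e^{-\xi-\ell}\le y^{(1+\mu)/2},
\]
where the last inequality follows from $b\ge\ell$.

\emph{Case 2: $a>1$, $\mu\le1$.} By concavity, $1-y^{(1+\mu)/2}\ge\frac{1+\mu}2(1-y)$. Therefore
\[
\frac{d\Dc_0}{db}\ge(1-y)\Big(\frac{\mu(1+\mu)}2+1-2\mu\Big)=\frac{(1-y)(1-\mu)(2-\mu)}2\ge0 .
\]

\emph{Case 3: $a>1$, $\mu>1$.} Now $e^{-\xi-\ell}\le y$. Put $d:=\mu-y\in(0,\mu)$ and $\nu:=(\xi-\ell)/2\ge(\mu-1)b/2>0$. Then
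\[
\frac{d\Dc}{db}\ge(1-y)(1-d)+2\mu d\,(1-e^{-\nu}).
\]
This is nonnegative if $d\le1$. If $d>1$, then $\mu-1>y$, so $\nu\ge yb/2=(1-y)/4$ and $1-e^{-\nu}\ge\nu/(1+\nu)\ge(1-y)/5$. Hence $d\Dc/db\ge(1-y)(1-d+\frac25d^2)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $0<R<\Rc_f(k,M)$ and $\alpha\in S$, and let $(r,\sigma,p,q)$ solve \eqref{eq:ref}. Define the following $C^1$ functions on $[k,M]$:
\[
\lambda:=\frac p{qr}\ge0,\qquad \mu:=\lambda\sigma^2,\qquad \overline\Ec:=\tfrac12\sigma^2+F .
\]
From \eqref{eq:ref} we obtain
\begin{equation}\label{eq:ids}
q'=-\frac q\sigma\,\frac{m\mu}r,\quad\ (qr)'=-\frac q\sigma(1+m\mu),\quad\
\lambda'=\frac{\sigma^{-2}-m\lambda+(1+m\mu)\lambda}{r\sigma},\quad\ \overline\Ec{}'=\frac{m\sigma}r .
\end{equation}
Our verification function is
\[
J(\theta,s):=q(s)\Big(r(s)\,e^{\xi(\theta,s)}-h(\theta,s)\Big),\qquad \xi:=\lambda\,(\Ec-\overline\Ec).
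\]
With $a:=g/\sigma$ and $b:=(a^2-1)/2$ we have $\Ec-\overline\Ec=\sigma^2b$ and $\xi=\mu b$, as in Lemma~\ref{lem:ineq}.

By Lemma~\ref{lem:contact}(ii), $\rho$ is integrable on $\Sp\times(k,M)$. Fix $\theta$ such that $\rho(\theta,\cdot)$ is integrable, which is the case for a.e.\ $\theta$. By \eqref{eq:traj} and \eqref{eq:ids}, for a.e.\ $s$ we have $a>0$, $0<\rho<\infty$ and
\[
qr\,\partial_s\xi=qr\lambda'\sigma^2b+qr\lambda\big(\partial_s\Ec-\overline\Ec{}'\big)
\ge\frac q\sigma\Big[(1-m\mu)b+(1+m\mu)\xi+m\mu\Big(\frac{ar}\rho-1\Big)\Big].
\]
Consequently,
\begin{align*}
\partial_sJ-q'(\rho-h)&=e^\xi\big((qr)'+qr\,\partial_s\xi\big)+\frac qg-q'\rho\\
&\ge\frac q\sigma\Big\{e^\xi\big[(1+m\mu)(\xi-1)+(1-m\mu)b-m\mu\big]+m\mu\Big(ae^\xi\frac r\rho+\frac\rho r\Big)+\frac1a\Big\}\\
&\ge\frac q\sigma\,e^\xi\,\Dc\ \ge\ 0 .
\end{align*}
In the last line we used $ae^\xi r/\rho+\rho/r\ge2\sqrt a\,e^{\xi/2}$ and Lemma~\ref{lem:ineq}. Observe that $f$ has dropped out.

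The function $J(\theta,\cdot)$ need not be continuous. However, it is a $C^1$ function of $(s,\Ec,-h)$ which is nondecreasing in the last two arguments, and $\Ec(\theta,\cdot)$, $-h(\theta,\cdot)$ are bounded and nondecreasing. Hence $J(\theta,s)+Cs$ is nondecreasing for some constant $C$, and so
\[
J(\theta,M)-J(\theta,k+)\ge\int_k^M\partial_sJ\,ds\ge\int_k^Mq'\,(\rho-h)\,ds .
\]
We average over $\theta$. Since $q'\le0$ and $\av\rho\le\av h$, Fubini's theorem gives
\[
\av{J(\cdot,k+)}\le\av{J(\cdot,M)} .
\]
As $\lambda(k)=0$ and $\Ec$ is bounded, the left-hand side equals $R-\av{h(\cdot,k+)}\ge R-w(G)/2$. At $s=M$ we have $g=0$, hence $\xi\le0$, and also $\av{h(\cdot,M)}\ge0$. So the right-hand side is at most $q(M)r(M)$, and we arrive at
\[
w(G)/2\ge R-q(M)r(M)\qquad\text{for all }\alpha\in S .
\]
Lemma~\ref{lem:shoot} yields $w(G)\ge2R$. Since $R<\Rc_f(k,M)$ was arbitrary, the theorem follows.
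\end{proof}

For steady states we obtain the following statement of Faber--Krahn type.

\begin{corollary}\label{cor:steady}
In addition to the assumptions of Theorem~\ref{thm:width}, let $f(\Lambda)\le0$ for some $\Lambda\ge M$, and put $R:=w(G)/2$. Then the problem $\Delta V+f(V)=0$ in $B_R$, $V=k$ on $\partial B_R$, has a solution with $k\le V\le\Lambda$ and $V(0)\ge M$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:width}, Lemma~\ref{lem:ball} applies for every $\eps>0$. Between the subsolution it provides and the supersolution $\Lambda$ there is a steady state with the same boundary value as the subsolution \cite{Sat72}. By elliptic estimates these steady states converge, along a sequence $\eps\to0$, to the required solution.
\end{proof}

\begin{remark}\label{rem:dim}
For $m=3$ and $\mu=4/3$, formula \eqref{eq:D} gives $\Dc=-\ell^2/6+o(\ell^2)$ as $a\to1$. Thus Lemma~\ref{lem:ineq} fails for $n\ge4$. We do not know whether Theorem~\ref{thm:width} holds in these dimensions.
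\end{remark}

\section{Input-to-state stability over domains of a given mean width}
\label{sec:ISS}

From now on $f(0)=0$. If $x$ solves \eqref{eq:sys}, then $-x$ solves the same equation with the reaction term $\check f(s):=-f(-s)$. For $R>0$ and $k\ge0$ define
\begin{equation}\label{eq:gain}
\gamma_R(k):=\sup\Big(\{k\}\cup\big\{M>k:\ \min\{\Rc_f(k,M),\Rc_{\check f}(k,M)\}\le R\big\}\Big)\in[k,\infty].
\end{equation}
This function is determined by the ODE \eqref{eq:ODE} for $f$ and $\check f$ alone. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $n\in\{2,3\}$, let $f$ be locally Lipschitz with $f(0)=0$, and let $R>0$ and $\gamma\in\K$. The following statements are equivalent.
\begin{itemize}
\item[(i)] System \eqref{eq:sys} is ISS with gain $\gamma$ on every domain $G\subset\R^n$ with $w(G)\le2R$.
\item[(ii)] System \eqref{eq:sys} is ISS w.r.t.\ constant inputs with gain $\gamma$ on the ball $B_R$.
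\item[(iii)] $\gamma_R(k)\le\gamma(k)$ for all $k\ge0$.
\end{itemize}
For $n=2$, statement {\rm(i)} covers all domains of perimeter at most $2\pi R$.
\end{theorem}

\begin{proof}
The implication (i) $\Rightarrow$ (ii) and the last sentence follow from Remark~\ref{rem:width}.

(ii) $\Rightarrow$ (iii). Let $k\ge0$. A solution with input $k$ has sup-norm at least $k$ at all times, so $\gamma(k)\ge k$. Let $M>k$, $\Rc_f(k,M)\le R$ and $\eps>0$. Take the subsolution from Lemma~\ref{lem:ball} as the initial state and its boundary value as a constant input. By (P2), $x(t,0)\ge M$ for all $t$. Letting $t\to\infty$ in \eqref{eq:ISS} gives $M\le\gamma(k+\eps)$, and hence $M\le\gamma(k)$. The same argument applies to $-x$ and $\check f$.

(iii) $\Rightarrow$ (i). Let $w(G)\le2R$. By Theorem~\ref{thm:width} and \eqref{eq:gain}, for every $k\ge0$ and every subsolution $v$ on $G$,
\begin{equation}\label{eq:apriori}
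v\le k\ \text{ on }\partial G\quad\Longrightarrow\quad v\le\gamma(k)\ \text{ in }\overline G .
\end{equation}
Condition (iii) is symmetric in $f$ and $\check f$. So in Steps 1 and 2 it suffices to bound solutions from above.

\emph{Step 1: global bounds.} We claim that for each $K\ge0$ there is a supersolution $v_K$ with boundary value $K$ and $K\le v_K\le\gamma(K)$. If $f(K)\le0$, take $v_K\equiv K$. Otherwise let $y$ be the solution of \eqref{eq:sys} with initial state and input equal to $K$. By (P2), $y\ge K$, and comparison of $y$ with its time shifts shows that $y$ is nondecreasing in $t$. Hence $y[t]$ is a subsolution for each $t>0$, and $y\le\gamma(K)$ by \eqref{eq:apriori}. By (P1) and (P3), $y$ is global and converges to a steady state, which we take as $v_K$.

By (P1) and (P2), all solutions are therefore global and satisfy
\begin{equation}\label{eq:UGS}
\|x[t]\|_\infty\le\gamma\big(\max\{\|x_0\|_\infty,\|u\|_\Uc\}\big),\qquad t\ge0 .
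\end{equation}

\emph{Step 2: uniform attraction.} For $0\le k\le K$ let $y_{K,k}$ be the solution with initial state $v_K$ and input $k+(K-k)\max\{1-t,0\}$. By (P2), $0\le y_{K,k}\le v_K$. Since the input is nonincreasing, comparison with time shifts shows that $y_{K,k}$ is nonincreasing in $t$. By (P3) it converges uniformly to a steady state with boundary value $k$. By \eqref{eq:apriori} this steady state is at most $\gamma(k)$.

Given $K,\eps>0$, choose $0=k_0<\dots<k_l=K$ with $\gamma(k_i)-\gamma(k_{i-1})\le\eps$. Then choose $T$ such that $y_{K,k_i}\le\gamma(k_i)+\eps$ for all $i$ and all $t\ge T$. If $\|x_0\|_\infty\le K$ and $k_{i-1}\le\|u\|_\Uc\le k_i$, then $x\le y_{K,k_i}$. Together with the corresponding lower bound, for which we enlarge $T$ if necessary, this gives
\begin{equation}\label{eq:UAG}
\|x[t]\|_\infty\le\gamma(\|u\|_\Uc)+2\eps\qquad\text{whenever }\|x_0\|_\infty\le K,\ t\ge T,
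\end{equation}
provided that $\|u\|_\Uc\le K$. For $\|u\|_\Uc>K$, \eqref{eq:UAG} follows from \eqref{eq:UGS}.

\emph{Step 3: construction of $\beta$.} Let $\omega(K,t)$ be the supremum of $\max\{\|x[t']\|_\infty-\gamma(\|u\|_\Uc),0\}$ over all $t'\ge t$ and all admissible pairs with $\|x_0\|_\infty\le K$. This function is nondecreasing in $K$ and nonincreasing in $t$. It is at most $\gamma(K)$ by \eqref{eq:UGS}, and it tends to zero as $t\to\infty$ by \eqref{eq:UAG}. Hence
\[
\beta(K,t):=Ke^{-t}+\int_1^2\!\!\int_0^1\omega\big(\tau_1K,\max\{t-\tau_2,0\}\big)\,d\tau_2\,d\tau_1
\]
belongs to $\KL$ and satisfies $\beta\ge\omega$. This proves \eqref{eq:ISS}.
\end{proof}

If the gain is not prescribed, the criterion takes the following form.

\begin{corollary}\label{cor:test}
Let $n$, $f$ and $R$ be as in Theorem~\ref{thm:main}. System \eqref{eq:sys} is ISS on every domain of mean width at most $2R$ if and only if $\gamma_R$ is finite and $\gamma_R(k)\to0$ as $k\to0$.
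\end{corollary}

\begin{proof}
If $k<k'<M$, a $(k,M)$-profile restricts to a $(k',M)$-profile with smaller outer radius. So $\gamma_R$ is nondecreasing. Hence it has a majorant in $\K$ exactly under the two stated conditions, and Theorem~\ref{thm:main} applies.
\end{proof}

Under a one-sided growth bound the same test is sufficient for ISS in the $L^p$-norms considered in \cite{MKK18}.

\begin{corollary}\label{cor:Lp}
Assume that the equivalent statements of Theorem~\ref{thm:main} hold and that $sf(s)\le cs^2$ for some $c\ge0$ and all $s\in\R$. Then for every domain $G$ with $w(G)\le2R$ and every $p\in[1,\infty)$ there are $\tilde\beta\in\KL$ and $\tilde\gamma\in\K$ such that all solutions satisfy $\|x[t]\|_p\le\tilde\beta(\|x_0\|_p,t)+\tilde\gamma(\|u\|_\Uc)$ for $t\ge0$.
\end{corollary}

\begin{proof}
The function $y_0:=\max\{|x_0|-\|u\|_\Uc,0\}$, extended by zero, is continuous on $\R^n$. Let $e^{t\Delta}$ be the heat semigroup on $\R^n$. By comparison, $|x[t]|\le e^{ct}(\|u\|_\Uc+e^{t\Delta}y_0)$. Hence $\|x[t]\|_p$ for $t\le1$ and $\|x[1]\|_\infty$ are bounded by $C(\|x_0\|_p+\|u\|_\Uc)$, with $C$ independent of the data. For $t\ge1$, \eqref{eq:ISS} gives
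\[
\|x[t]\|_p\le\vol(G)^{1/p}\big(\beta(2C\|x_0\|_p,t-1)+\beta(2C\|u\|_\Uc,0)+\gamma(\|u\|_\Uc)\big).
\]
These two estimates imply the claim.
\end{proof}

\section{ISS of bistable equations with boundary inputs}
\label{sec:bistable}

We apply the above results to the cubic reaction term
\[
f_\delta(s):=s(1-s)\big(s-\tfrac12+\delta\big),\qquad 0<\delta<\tfrac12,
\]
a standard model of a population with an Allee effect. Nontrivial steady states of this equation are known to obstruct constrained boundary control \cite{RuZ20}. Since $\sup_{s>0}f_\delta(s)/s>1/16$, a linear upper bound for $f_\delta$ proves stability only on balls whose radius stays bounded as $\delta\to0$. Our test reaches sizes of order $1/\delta$.

We use the slope $g_0(s):=s(1-s)/\sqrt2$ of the well-known traveling front, which satisfies
\begin{equation}\label{eq:front}
g_0g_0'+f_\delta=\delta s(1-s)=\sqrt2\,\delta g_0 .
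\end{equation}

\begin{proposition}\label{prop:cubic}
Let $n\in\{2,3\}$, $f=f_\delta$ and $0<R<(n-1)/(\sqrt2\,\delta)$. Then \eqref{eq:sys} is ISS with the linear gain $\gamma(k)=e^{R/\sqrt2}k$ on every domain $G\subset\R^n$ with $w(G)\le2R$.
\end{proposition}

\begin{proof}
Let $0\le k<M$. A $(k,M)$-profile can exist only if the reaction term is positive at $M$. So $\check f_\delta$ has none, and for $f_\delta$ we must have $M<1$. Consider a profile with outer radius $R'\le m/(\sqrt2\,\delta)$, and let $\sigma(s)$ be the value of $-W'$ at the level $s$. Then $\sigma\sigma'+f_\delta=m\sigma/r\ge\sqrt2\,\delta\sigma$. By \eqref{eq:front}, $Z:=\sigma^2-g_0^2$ satisfies
\[
Z'\ge\frac{2\sqrt2\,\delta}{\sigma+g_0}\,Z\quad\text{on }(k,M),\qquad Z(M)<0 .
\]
Hence $Z<0$ on $(k,M]$, and
\[
R'\ge\int_k^M\frac{ds}\sigma\ge\sqrt2\int_k^M\frac{ds}s .
\]
So $k>0$ and $M\le e^{R'/\sqrt2}k$. If $\Rc_{f_\delta}(k,M)\le R$, we can let $R'$ tend to the critical radius. This gives $\gamma_R(k)\le e^{R/\sqrt2}k$, and Theorem~\ref{thm:main} applies.
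\end{proof}

The same equation shows that the mean width in Theorem~\ref{thm:main} cannot be replaced by the volume.

\begin{proposition}\label{prop:shell}
Let $n\in\{2,3\}$ and $\eps>0$. For all small $\delta$ there are a ball $B$ and a spherical shell $G$ in $\R^n$ with $\vol(G)<\eps\vol(B)$ such that \eqref{eq:sys} with $f=f_\delta$ is ISS on $B$, while on $G$ it has a solution with $u\equiv0$ which does not tend to zero.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:cubic} the system is ISS on $B:=B_{1/(2\delta)}$. Define
\[
P(s):=g_0(s)^2+\delta\varphi(s),\qquad \varphi(s):=\tfrac1{12}+\tfrac16s-s^2+\tfrac23s^3 .
\]
Then $\varphi'=\frac16-2s(1-s)$, so \eqref{eq:front} gives $\frac12P'+f_\delta=\delta/12$. Since $\varphi(0)=\frac1{12}=-\varphi(1)$, the function $P$ has a first zero $M\in(0,1)$. As $\delta\to0$ we have $M\to1$ and $(1-M)^2/\delta\to1/6$. For small $\delta$ we therefore have $P\le1/16$ on $[0,1]$, $P\ge\delta/24$ on $[0,\frac34]$, and
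\[
P'(s)\le-\tfrac38(1-M)+\tfrac\delta6\le-\tfrac\delta{24}\qquad\text{on }[\tfrac34,M].
\]
Thus $P(s)\ge\delta(M-s)/24$ on $[0,M]$, and $l:=\int_0^MP^{-1/2}ds\le10\,\delta^{-1/2}$.

Let $V$ solve $V''=\frac12P'(V)$, $V(0)=M$, $V'(0)=0$. Then $V$ is even, $V'^2=P(V)$, $V>0$ on $(-l,l)$ and $V(\pm l)=0$. Put
\[
G:=\{z\in\R^n:\ 3m/\delta<|z|<3m/\delta+2l\},\qquad v(z):=V(|z|-3m/\delta-l).
\]
The function $v$ vanishes on $\partial G$, and since $|V'|\le1/4$,
\[
\Delta v+f_\delta(v)=\frac\delta{12}+\frac m{|z|}V'\ge\frac\delta{12}-\frac\delta3\cdot\frac14=0 .
\]
By (P1) and (P2), the solution with $x_0=v$ and $u\equiv0$ stays between $v$ and $1$ for all times. Finally, $\vol(G)=O(\delta^{-n+1/2})$, whereas $\vol(B)$ is a constant multiple of $\delta^{-n}$.
\end{proof}

\section{Conclusions}

For semilinear heat equations in two and three dimensions we have shown that sup-norm ISS w.r.t.\ Dirichlet boundary disturbances passes, with the same gain, from a ball to all smooth domains of no larger mean width. The reaction term only has to be locally Lipschitz and vanish at zero. This gives an ODE test which is necessary and sufficient for ISS on the whole class of domains. For an individual nonspherical domain the test is only sufficient. The corresponding statement for the volume is false.

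Our proof needs $n\le3$, and it uses that the reaction term depends neither on the position nor on the gradient. It remains open whether the result holds in higher dimensions, whether the ball is the only extremal set in Theorem~\ref{thm:width} up to taking the convex hull, and whether surface area can replace the mean width in $\R^3$.

\begin{thebibliography}{99}\small

\bibitem{Ban80} C.~Bandle, \emph{Isoperimetric Inequalities and Applications}. Pitman, 1980.

\bibitem{BiS09} C.~Bianchini and P.~Salani, ``Concavity properties for elliptic free boundary problems,'' \emph{Nonlinear Anal.}, vol.~71, 2009.

\bibitem{DjS26} A.~S.~Djit\'e and D.~Seck, ``On the Flucher--Rumpf isoperimetric question for the interior Bernoulli free boundary problem: a conformal reformulation, quantitative bounds and the second variation at the disc,'' arXiv:2611.19091, 2026.

\bibitem{Fri83} A.~Friedman, \emph{Partial Differential Equations of Parabolic Type}. Krieger, 1983.

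\bibitem{HNS16} F.~Hamel, N.~Nadirashvili and Y.~Sire, ``Convexity of level sets for elliptic problems in convex domains or convex rings: two counterexamples,'' \emph{Amer. J. Math.}, vol.~138, 2016.

\bibitem{HaR17} F.~Hamel and E.~Russ, ``Comparison results for semilinear elliptic equations using a new symmetrization method,'' arXiv:1401.1726, 2014.

\bibitem{JNP18} B.~Jacob, R.~Nabiullin, J.~R.~Partington and F.~L.~Schwenninger, ``Infinite-dimensional input-to-state stability and Orlicz spaces,'' \emph{SIAM J. Control Optim.}, vol.~56, 2018.

\bibitem{KaK16} I.~Karafyllis and M.~Krstic, ``ISS with respect to boundary disturbances for 1-D parabolic PDEs,'' \emph{IEEE Trans. Automat. Control}, vol.~61, 2016.

\bibitem{KaK19} I.~Karafyllis and M.~Krstic, \emph{Input-to-State Stability for PDEs}. Springer, 2019.

\bibitem{Kec95} A.~S.~Kechris, \emph{Classical Descriptive Set Theory}. Springer, 1995.

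\bibitem{Kes06} S.~Kesavan, \emph{Symmetrization and Applications}. World Scientific, 2006.

\bibitem{LoS07} M.~Longinetti and P.~Salani, ``On the Hessian matrix and Minkowski addition of quasiconvex functions,'' \emph{J. Math. Pures Appl.}, vol.~88, 2007.

\bibitem{MKK18} A.~Mironchenko, I.~Karafyllis and M.~Krstic, ``Input-to-state stability of nonlinear parabolic PDEs with Dirichlet boundary disturbances,'' arXiv:1808.06944, 2018.

\bibitem{MKK19} A.~Mironchenko, I.~Karafyllis and M.~Krstic, ``Monotonicity methods for input-to-state stability of nonlinear parabolic PDEs with boundary disturbances,'' \emph{SIAM J. Control Optim.}, vol.~57, 2019.

\bibitem{MiP20} A.~Mironchenko and C.~Prieur, ``Input-to-state stability of infinite-dimensional systems: recent results and open questions,'' \emph{SIAM Rev.}, vol.~62, 2020.

\bibitem{Mod85} L.~Modica, ``A gradient bound and a Liouville theorem for nonlinear Poisson equations,'' \emph{Comm. Pure Appl. Math.}, vol.~38, 1985.

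\bibitem{QuS19} P.~Quittner and P.~Souplet, \emph{Superlinear Parabolic Problems}, 2nd ed. Birkh\"auser, 2019.

\bibitem{RuZ20} D.~Ruiz-Balet and E.~Zuazua, ``Control under constraints for multi-dimensional reaction-diffusion monostable and bistable equations,'' \emph{J. Math. Pures Appl.}, vol.~143, 2020.

\bibitem{Sal15} P.~Salani, ``Combination and mean width rearrangements of solutions of elliptic equations in convex sets,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~32, 2015; arXiv:1311.3233.

\bibitem{Sat72} D.~H.~Sattinger, ``Monotone methods in nonlinear elliptic and parabolic boundary value problems,'' \emph{Indiana Univ. Math. J.}, vol.~21, 1972.

\bibitem{Sch14} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.

\bibitem{Sch20} F.~L.~Schwenninger, ``Input-to-state stability for parabolic boundary control: linear and semi-linear systems,'' arXiv:1908.08317, 2019.

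\bibitem{Spe81} R.~Sperb, \emph{Maximum Principles and Their Applications}. Academic Press, 1981.

\bibitem{Son08} E.~D.~Sontag, ``Input to state stability: basic concepts and results,'' in \emph{Nonlinear and Optimal Control Theory}. Springer, 2008.

\bibitem{Tal76} G.~Talenti, ``Elliptic equations and rearrangements,'' \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, vol.~3, 1976.

\bibitem{Zha26} Y.~R.-Y.~Zhang, ``Strictly stable solutions in uniformly convex planar domains may have nonconvex superlevel sets,'' arXiv:2607.06031, 2026.

\bibitem{ZhZ17} J.~Zheng and G.~Zhu, ``A De Giorgi iteration-based approach for the establishment of ISS properties of a class of semi-linear parabolic PDEs with boundary and in-domain disturbances,'' arXiv:1710.09917, 2017.

\bibitem{ZhZ26} J.~Zheng and G.~Zhu, ``A unified Lyapunov method for ISS of PDEs: a tutorial on constructing generalized Lyapunov functionals for parabolic and hyperbolic equations,'' arXiv:2605.01344, 2026.

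\end{thebibliography}

\end{document}
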